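\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mean}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\pf}{\noindent\emph{Proof: }}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The Distance Bias of BFS Sampling\\ in Random Graphs with Finite Degree Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Breadth First Search (BFS) that is stopped early returns a connected piece of a network, and path lengths are often measured on that piece. Kurant, Markopoulou and Thiran computed the degree distribution of such a sample in the configuration model, and left its non-local properties open.

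We extend their result from degrees to distances. We consider a supercritical configuration model with finite degree variance, whose empirical degree tails are at most a constant times the limiting ones. The search starts at a random node and covers a fixed fraction $f$ of the nodes, smaller than that of the giant component. We prove that, as the graph grows, typical distances in the sample are $\sigma(f)$ times those in the graph, for an explicit $\sigma(f)\in[1,2)$. We also determine the diameter of the sample to first order.

The factor $\sigma(f)$ exceeds $1$ exactly when some degree moment of order above two is finite. As $f\to0$, it tends to $2$ if the third moment is finite, and to $2/(5-\tau)$ for a power law with exponent $3<\tau<4$. Given $f$, it can be estimated consistently from the sample.
\end{abstract}

\section{Introduction}

Crawlers of large networks usually stop long before they have seen every node. Those that use BFS end up with a connected subgraph, on which one can compute the average path length or the diameter. These numbers are useful only if we know how they relate to the whole network.

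For degrees, the relation was found by Kurant, Markopoulou and Thiran~\cite{KMT}. In a random graph with degree distribution $p_k$, a BFS that covers a fraction $f$ of the nodes is expected to see the distribution
\begin{equation}\label{eq:KMT}
q_k=\frac{p_k\,(1-(1-t_0)^k)}{f},\qquad\text{where}\quad 1-\sum_k p_k(1-t_0)^k=f .
\end{equation}
They name non-local properties, and the diameter in particular, as the main question left open.

Eq.~\eqref{eq:KMT} does not even suggest the sign of the answer. The sample favors nodes of high degree, which tend to be close to each other. But a path survives in the sample only if all its nodes are sampled, and these events are strongly dependent.

\smallskip
\emph{Contributions.}
First, we strengthen \eqref{eq:KMT} to a theorem that also gives the typical distance and the diameter of the sample (Theorem~\ref{thm:main}). The number $t_0$ is the first term of a sequence $t_0,t_1,\dots$ that describes the successive layers of the sample. This sequence determines the factor $\sigma(f)\in[1,2)$ by which BFS stretches typical distances. For example, in a large random $3$-regular graph, distances in a sample of half of the nodes are asymptotically about $35\%$ too long. In a sample of a tenth of the nodes they are about $80\%$ too long.

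Second, we describe how $\sigma$ depends on $f$ and on the tail of $p_k$ (Corollary~\ref{cor:sigma}). Third, we give a consistent correction of the measured average path length (Corollary~\ref{cor:est}).

\smallskip
\emph{Scope.}
The results hold in the configuration model, and for uniform simple graphs, under assumptions (A1) and (A2) of Section~\ref{sec:model}. These require finite degree variance and a uniform bound on the degree tails. We give first-order asymptotics for fixed $f$, so lower-order terms may matter at practical sizes. Eq.~\eqref{eq:KMT} applies to other traversals too, whereas our distance results are for BFS only.

\smallskip
\emph{Outline.}
Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:bfs} and~\ref{sec:model} define the search and the model. Section~\ref{sec:analysis} states and proves the main result, and Section~\ref{sec:correct} derives the correction. Sections~\ref{sec:rec} and~\ref{sec:concl} contain recommendations and open questions.

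\section{Related Work}\label{sec:related}

\emph{Bias of BFS and snowball samples.}
The closest work is~\cite{KMT}. Gile~\cite{Gile} independently based a bias correction on the same graph model. Sapargali et al.~\cite{SBK} derive the exact likelihood of a snowball sample of an Erd\H{o}s--R\'enyi graph and use it to estimate the density. The degrees in complete BFS trees and shortest path trees are analyzed in~\cite{ACKM,BGHK}. Path lengths in snowball samples have been studied by simulation~\cite{LKJ,Ill}. In particular, Lee et al.~\cite{LKJ} found shorter paths in the samples of networks with degree exponent at most $3$, a range that we do not cover. We know of no earlier theorem that determines the distances inside a BFS sample of linear size.

\emph{Distances in random graphs.}
For the whole graph, typical distances are given in~\cite{HHM,vdH} and the diameter in~\cite{BF,FR,RW}. We borrow the general plan of these papers: count paths for lower bounds, grow neighborhoods for upper bounds, and look for long thin branches to find the diameter. The additional difficulty here is that the set of usable nodes is defined by a search of the same graph.

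\emph{Tools.}
The law of large numbers for the exploration (Lemma~\ref{lem:fluid}) is essentially that of~\cite{MR,JL}. Independent clocks on the stubs come from~\cite{Kim,ACKM}, and underlie~\eqref{eq:KMT}. We use them after conditioning on a path. It is classical that the points left uncovered by random intervals form a renewal set~\cite{Man,FFS}; see~\cite{GGJR} for a discrete version. Our main new step is to reduce distances in a BFS sample to such a covering problem.

\section{Graph exploration}\label{sec:bfs}

The graph $G$ has $n$ nodes. Node $v$ owns $k_v\ge1$ stubs, and the edges form a perfect matching of the $\ell=\sum_v k_v$ stubs. BFS keeps a first-in first-out queue, which initially holds the stubs of a seed node. In each \emph{step} it dequeues one stub and reveals its partner, which we say is \emph{hit}. A hit stub that is in the queue is deleted from it. Otherwise its owner is \emph{discovered} and becomes a child of the owner of the dequeued stub, and its other stubs are enqueued in a fixed order.

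Let $D_i$ be the set of nodes discovered by step $i$, including the seed. The sample $S$ consists of the first $m=\lfloor fn\rfloor$ nodes. We write $\dist_S$ for the distance in the induced subgraph $G[S]$.

\subsection{Layers}
Let $R$ be the depth of the last node of $S$. For $0\le j\le R$, let $I_j$ be the step at which its $j$th ancestor is discovered, and put $S_j=D_{I_j}$. Thus $S=S_0\supset S_1\supset\cdots$. Children are discovered in the order of their parents, so
\begin{equation}\label{eq:parent}
\text{the parent of a node of $S_j$ lies in $S_{j+1}$.}
\end{equation}
Let $N(i)$ be the number of edges that meet $D_i$. The first $N(i)$ steps reveal exactly these edges. Hence $D_{N(i)}$ consists of $D_i$ and its neighbors, and $I_{j+1}=\min\{i:N(i)\ge I_j\}$.

\subsection{Epochs}
\emph{Epoch $r$} is the first moment at which all stubs of nodes of depth less than $r$ are matched. The nodes discovered by then are those of depth at most $r$. We denote the queue at epoch $r$ by $Q_r$.

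\section{Graph model}\label{sec:model}

The matching is uniformly random, and so is the seed. Let $n_k$ be the number of nodes of degree $k$. We assume the following as $n\to\infty$.
\begin{itemize}
\item[(A1)] $n_k/n\to p_k$ for every $k$, where $(p_k)$ is a distribution with $\av{k^2}<\infty$ and $\nu:=\av{k(k-1)}/\av{k}>1$.
\item[(A2)] There is a constant $C_0$ such that $\sum_{j\ge k}n_j\le C_0\,n\sum_{j\ge k}p_j$ for all $k$ and $n$.
\end{itemize}
Here $\av{\cdot}$ is the mean under $(p_k)$. Assumption (A2) excludes exceptional hubs that the limit $(p_k)$ does not reflect. It is trivial when $n_k=np_k$, as in~\cite{KMT}. For i.i.d.\ degrees and any given $n$, it holds with probability at least $1-1/C_0$, by Doob's maximal inequality. The assumptions make the squared degrees uniformly integrable. In particular, $\max_v k_v=o(\sqrt n)$, $\ell/n\to\av k$, and $\nu_n:=\sum_v k_v(k_v-1)/\ell\to\nu$. Table~\ref{tab:not} defines the other parameters.

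\begin{table}[h]
\centering
\begin{tabular}{l|l}
\hline
$g(x)=\sum_k p_kx^k$ & degree generating function\\
$h(x)=g'(x)/g'(1)=\sum_j h_jx^j$ & offspring law, with mean $\nu$\\
$\xi\in[0,1)$ & smallest fixed point of $h$\\
$\nu_*=h'(\xi)\in[0,1)$ & decay rate of thin branches\\
$f_{\max}=1-g(\xi)$ & fraction of nodes in the giant component\\
$\Lambda=\log n/\log\nu$ & unit of distance\\
$\alpha=\log\nu/\log(\nu/\nu_*)$ & taken to be $0$ if $\nu_*=0$\\
$\iota(t)=\ell\,(1-(1-t)^2)/2$ & step that corresponds to time $t\in[0,1]$\\
\hline
\end{tabular}
\caption{Notation.}\label{tab:not}
\end{table}

Fix $f\in(0,f_{\max})$, and let $\mathcal A$ be the event that BFS reaches $m$ nodes. The size of the largest component, divided by $n$, tends to $f_{\max}$ in probability~\cite{MR,JL}. So $\Prob(\mathcal A)$ is bounded away from $0$. We say that a statement holds \emph{whp} if the probability that $\mathcal A$ occurs and the statement fails tends to $0$. Probabilities in the proofs are not conditioned on $\mathcal A$. Since $\sum_vk_v^2=O(n)$, the probability that $G$ is simple is bounded away from $0$~\cite{Jan}, so all whp statements carry over to uniform simple graphs. The seed has degree at most $\log n$ whp, and we fix such a seed.

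A given set $\Gamma$ of $O(\log n)$ disjoint pairs of stubs belongs to the matching with probability $(1+o(1))\ell^{-|\Gamma|}$. We call $\ell^{-|\Gamma|}$ its \emph{weight}. Paths are self-avoiding and are specified by their stubs. When weights are summed over paths, each interior node contributes a factor of at most $\nu_n$. The \emph{side stubs} of a node on a path are its stubs that the path does not use.

\section{Analyzing the distance bias}\label{sec:analysis}

\subsection{The whole graph (baseline)}
Choose two nodes of $G$ uniformly, and condition on their being connected. Under our assumptions, their distance divided by $\Lambda$ tends to $1$ in probability~\cite[Theorem~3.6]{vdH}.

\subsection{The BFS sample (Main Result)}
Put
\[
\varphi(t)=1-h(1-t),\qquad \beta(t)=1-h'(1-t)/\nu .
\]
Both functions are increasing and concave, and vanish at $0$. Take $t_0\in(0,1-\xi)$ from~\eqref{eq:KMT}, and define $t_1,t_2,\dots$ and $b_0,b_1,\dots$ by
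\[
\varphi(t_{j+1})=t_j,\qquad b_j=\beta(t_j).
\]
We have $\varphi(t)>t$ on $(0,1-\xi)$, so $t_j\downarrow0$. By concavity, $t_j/t_{j+1}$ increases to $\nu$. Therefore
\begin{equation}\label{eq:tj}
t_j\ge t_0\nu^{-j},\qquad t_j=\nu^{-j+o(j)},\qquad b_j\ge b_0\nu^{-j}>0 .
\end{equation}
Next, let $u_0=1$ and
\begin{equation}\label{eq:W}
u_i=\prod_{s=1}^{i}\bigl(1-b_{\lfloor s/2\rfloor}\bigr),\qquad
W(y)=\sum_{i\ge1}(u_{i-1}-u_i)\,y^i .
\end{equation}
Note that $W(1)=1-u_\infty\le1$. Finally, define
\begin{equation}\label{eq:sigma}
z=\sup\{y\ge1: W(y)\le1\},\qquad \sigma=\sigma(f)=\frac{\log\nu}{\log(\nu/z)} .
\end{equation}
Monotone convergence gives $W(z)\le1$. If $u_\infty=0$, then $z=1$. Otherwise $u_{i-1}-u_i\ge u_\infty b_{\lfloor i/2\rfloor}$, and \eqref{eq:tj} gives $W(\sqrt\nu)=\infty$. In both cases $1\le z<\sqrt\nu$, so $1\le\sigma<2$.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), fix $0<f<f_{\max}$, and condition on BFS reaching $\lfloor fn\rfloor$ nodes. The following limits hold in probability.
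\begin{itemize}
\item[(a)] \emph{Degrees.} For fixed $j$ and $k$,
\[
\frac1n\,\bigl|\{v\in S_j:k_v=k\}\bigr|\ \to\ p_k\bigl(1-(1-t_j)^k\bigr).
\]
\item[(b)] \emph{Typical distance.} For independent uniform nodes $v,v'\in S$,
\[
\dist_S(v,v')/\Lambda\ \to\ \sigma .
\]
The average path length of $G[S]$, divided by $\Lambda$, has the same limit.
\item[(c)] \emph{Diameter.}
\[
\diam G[S]/\Lambda\ \to\ \sigma+\min\{1,2\alpha\}\,(2-\sigma).
\]
\end{itemize}
\end{theorem}

The case $j=0$ of (a) is~\eqref{eq:KMT}. The new content lies in (b) and (c).

The idea of the proof is as follows. Apart from a boundary effect, a node of $S_j$ brings everything within $j$ hops into the sample. A node of a long path enters $S_j$ through one of its side stubs with probability about $b_j$, almost independently of the other nodes. The path lies in $S$ when the resulting intervals cover it, which for length $L$ has probability about $z^{-L}$. So neighborhoods grow at rate $\nu/z$ in the sample, compared with $\nu$ in the graph.

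\medskip
\subsubsection{Covering a line by random intervals}
In this step, $(b_j)$ is any nonincreasing sequence in $[0,1)$ that tends to $0$, and $W$ is given by~\eqref{eq:W}. Let $M_i$, $i\in\mathbb Z$, be independent variables in $\{-1,0,1,\dots\}$ with $\Prob(M_i\ge j)=b_j$ for $j\ge0$. Site $i$ \emph{covers} site $x$ if $|x-i|\le M_i$. Let $c_L$ be the probability that the sites $1,\dots,L$ are all covered. Let $\rho_L\le c_L$ be the probability that they are all covered by sites among $1,\dots,L$.

\begin{lemma}\label{lem:cover}
(a) If $y>1$ and $W(y)\le1$, then $c_L\le y^{-L}/(1-1/y)$ for all $L$.

(b) If $W(1)<1<W(y)$, then $\rho_L\ge y^{-L}$ for infinitely many $L$.
\end{lemma}
\pf
In both cases $u_\infty>0$. A site is uncovered with probability $\prod_{i\in\mathbb Z}(1-b_{|i|})=u_\infty$. Given that $x$ is uncovered, the $M_i$ remain independent, and no interval crosses $x$. So the uncovered sites form a stationary renewal process. Given that $0$ is uncovered, site $i\ge1$ is uncovered with probability
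\[
(1-b_0)\prod_{0<s<i}\bigl(1-b_{\min(s,i-s)}\bigr)=u_i .
\]
Let $c^*_L$ be the probability that $1,\dots,L$ are covered, given that $0$ is not. Splitting at the last uncovered site gives $\sum_{i=0}^Lu_ic^*_{L-i}=1$. Taking differences, we get
\begin{equation}\label{eq:renew}
c^*_0=1,\qquad c^*_L=\sum_{i=1}^L(u_{i-1}-u_i)\,c^*_{L-i}.
\end{equation}
By ergodicity there is almost surely an uncovered negative site. So the same splitting gives $c_L=u_\infty\sum_{i\ge L}c^*_i$.

In case (a), induction in~\eqref{eq:renew} gives $c^*_L\le y^{-L}$, and the claim follows.

For (b), consider the event that $0$ and $L+1$ are consecutive uncovered sites. It shows that $\rho_L\ge u_\infty(c^*_L-c^*_{L+1})$. Suppose that $\rho_L=O(y^{-L})$. Since $c^*_L\to0$, we get $c^*_L=O(y^{-L})$. Then $F(x)=\sum_Lc^*_Lx^L$ is finite for $0<x<y$, and \eqref{eq:renew} reads $F=1+WF$. Hence $W(x)<1$ for all such $x$, and $W(y)\le1$, a contradiction.
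\done

\subsubsection{The layers of the sample}
\begin{lemma}\label{lem:fluid}
Fix $t\in(0,1-\xi)$, and let $\theta=1-t$ and $i=\lfloor\iota(t)\rfloor$. Whp BFS runs past step $i$, and $np_k\theta^k+o(n)$ nodes of degree $k$ are undiscovered at that step. The queue then holds $\ell\theta(\theta-h(\theta))+o(n)$ stubs, and $N(i)=\iota(\varphi(t))+o(n)$.
\end{lemma}
\pf
The stub hit at step $s$ is uniform among $\ell-2s+1$ stubs. So the number of undiscovered nodes of degree $k$ after step $s$, divided by $\prod_{s'\le s}(1-k/(\ell-2s'+1))$, is a martingale until BFS stops. Up to step $i$ its increments are bounded, and at $s=i$ the product is $\theta^k+o(1)$. Azuma's inequality gives the node counts, uniformly over all times up to $t$ at which BFS is running.

By uniform integrability, undiscovered nodes own $\ell\theta h(\theta)+o(n)$ of the $\ell\theta^2+O(1)$ unmatched stubs. This gives the queue length. On $\mathcal A$ there are at least $m-1$ steps, and $h(x)<x$ on $(\xi,1)$, so whp the queue does not empty by step $i$. The rest of the matching is uniform. By Chebyshev's inequality it has $\ell h(\theta)^2/2+o(n)$ edges between undiscovered nodes, and $N(i)$ counts all the other edges.
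\done

The node counts give $I_0=\iota(t_0)+o(n)$. Since $I_{j+1}=\min\{i:N(i)\ge I_j\}$, induction shows that whp
\begin{equation}\label{eq:Ij}
I_j=\iota(t_j)+o(n)\qquad\text{for each fixed }j .
\end{equation}
This proves Theorem~\ref{thm:main}(a).

We also need the early layers. A \emph{minorant} is an offspring law $h^-$ with $h^-_j=(h_j-\eta')_+$ for $1\le j<\Delta$ and all remaining mass at $0$, where $\eta'>0$. If $\Delta$ is large and then $\eta'$ is small, its mean and extinction probability are as close as we wish to $\nu$ and $\xi$. Given $h^-$, take $\varepsilon>0$ small. In each of the first $\varepsilon\ell$ steps, the conditional probability of discovering a node of degree $j+1$ is then at least $h_j^-$ for $1\le j<\Delta$. Indeed, it is at least $(j+1)(n_{j+1}-\varepsilon\ell-1)_+/\ell$.

\begin{lemma}\label{lem:growth}
For every $\eta\in(0,\nu-1)$ there are $\Delta,\varepsilon,c>0$ with the following property for large $n$. Condition on the history up to epoch $r$, and let $X\subset Q_r$. Let $X'$ be the set of stubs that are enqueued when members of $X$ discover nodes of degree at most $\Delta$. With probability at least $1-2e^{-c|X|}$:
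\begin{itemize}
\item at every step $i\le\varepsilon\ell$ between epochs $r$ and $r+1$, the queue holds at least $|X|/2$ members of $X\cup X'$;
\item if epoch $r+1$ occurs by step $\varepsilon\ell$, then $|X'\cap Q_{r+1}|\ge(\nu-\eta)|X|$.
\end{itemize}
\end{lemma}
\pf
Take a minorant with mean at least $\nu-\eta/3$, and let $\kappa=\min(\eta,1)/(10\nu)$. We consider only steps up to $\varepsilon\ell$. By the maximal form of Hoeffding's inequality, the first $x$ dequeued members of $X$ contribute at least $(\nu-\eta/3)x-\kappa|X|$ stubs to $X'$, simultaneously for all $x$. Each step hits $X\cup X'$ with probability at most $2\Delta|X|/\ell$. So for small $\varepsilon$, Chernoff's bound shows that there are at most $\kappa|X|$ such hits. Each of these two statements fails with probability at most $e^{-c|X|}$.

When both hold, the queue always contains at least $(1-2\kappa)|X|$ members of $X\cup X'$. At epoch $r+1$ we have $x\ge(1-\kappa)|X|$, and $(\nu-\eta/3)(1-\kappa)-2\kappa\ge\nu-\eta$.
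\done

\begin{lemma}\label{lem:shape}
Fix $a\in(0,1)$ and $\eta>0$. Whp:
\begin{itemize}
\item[(a)] For all $r\le\Lambda$, the nodes of depth at most $r$ have total degree at most $\nu^rn^{o(1)}$.
\item[(b)] $R=(1+o(1))\Lambda$.
\item[(c)] $Q_{\lfloor(1-a)\Lambda\rfloor}$ contains $n^{1-a+o(1)}$ stubs whose owner, and all of its ancestors, have degree at most $\log n$.
\item[(d)] $I_j\le\iota(\min\{1,e^{\eta(j+1)}t_j\})$ for all $0\le j\le R$.
\end{itemize}
\end{lemma}
\pf
Summing weights over paths from the seed shows that the expected total degree at depth $r$ is $O(\nu_n^r\log n)$. Markov's inequality gives (a), and (a) gives $R\ge(1-o(1))\Lambda$.

Whp, during the first $(\log n)^{2/3}$ steps no queued stub is hit and no node of degree above $\log n$ is discovered. By the strong law for a minorant, whp the queue also has length at least $ci$ at every step $i$ with $\sqrt{\log n}\le i\le(\log n)^{2/3}$, for some $c>0$. Let $r_0$ be the first $r$ with $|Q_r|\ge\log\log n$. Then $r_0\le\lceil\sqrt{\log n}\rceil$, since otherwise epoch $\lceil\sqrt{\log n}\rceil$ would fall in that range of steps with too short a queue. It follows that epoch $r_0$ occurs by step $(\log n)^{2/3}$.

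Fix $\nu'\in(1,\nu)$, and iterate Lemma~\ref{lem:growth} from $Q_{r_0}$ with growth factor $\nu'$. The failure probabilities sum to $o(1)$. Replacing $X$ by $X'\cap Q_{r+1}$ in each round gives the lower bound in (c), because $\nu'$ is arbitrary. The upper bound follows from (a).

Now take $X=Q_r$ in each round instead. Choose $K$ with $\iota(t_K)\le\varepsilon\ell/2$. Epoch $R-K-1$ precedes step $I_K$, and $I_K\le\varepsilon\ell$ by~\eqref{eq:Ij}. Hence
\[
|Q_r|\le\ell\,(\nu')^{-(R-K-1-r)}\qquad(r_0\le r\le R-K-1).
\]
The case $r=r_0$ completes the proof of (b). For $K\le j\le R$ we get
\[
I_j\le\sum_{r<R-j}|Q_r|=O\bigl(\ell(\nu')^{-j}+\log n\bigr)=O\bigl(\ell(\nu')^{-j}\bigr),
\]
where the last step uses (b). Take $\nu'\ge\nu e^{-\eta/2}$. By \eqref{eq:tj} and $\iota(t)\ge\ell t/2$, this gives (d) for all $j$ above some constant. Eq.~\eqref{eq:Ij} covers the remaining $j$.
\done

\subsubsection{Independent clocks along a path}
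\begin{lemma}\label{lem:clock}
Fix $\eta>0$ and $t^*<1$. Condition on a set $\Gamma$ of $O(\log n)$ pairs belonging to the matching, and let $B$ be a set of $O(\sqrt n\log n)$ other stubs. For large $n$, BFS can be coupled with independent uniform variables $U_e\in[0,1]$, $e\in B$, so that for all $t\le t^*$,
\[
e\text{ is hit by step }\iota(t)\quad\Longrightarrow\quad U_e\le(1+\eta)t .
\]
\end{lemma}
\pf
At step $s\le\iota(t^*)$, a given $e\in B$ is hit with conditional probability at most $1/(\ell-2s+1-2|\Gamma|)$. Give each $e\in B$ an independent Poisson process of rate $1$. Allot consecutive time intervals to the steps, of lengths $x_s=(1+\eta)/(\ell-2s+1)$.

Consider the event that the process of $e$, and no other, has a point in interval $s$. Its probability is at least $x_s\exp(-|B|x_s)$, which exceeds the bound above for large $n$. These events are disjoint for different $e$. So step $s$ can be realized in such a way that $e$ is hit only when its event occurs.

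Let $E_e$ be the first point of the process of $e$, and put $U_e=1-\exp(-E_e)$. If $e$ is hit by step $\iota(t)$, then
\[
E_e\le(1+\eta)\int_0^{\iota(t)}\frac{dx}{\ell-2x}=-(1+\eta)\log(1-t).
\]
Thus $U_e\le1-(1-t)^{1+\eta}\le(1+\eta)t$.
\done

\subsubsection{Lower bound on typical distances}\label{sec:lower}
Fix $y\in(1,z)$, or $y=1$ if $z=1$, and put $\sigma_y=\log\nu/\log(\nu/y)<2$. Let $\tilde t_j=e^{\eta(j+2)}t_j$. We take $\eta$ so small that $\tilde t_j$ decreases, $\tilde t_0<1$, and $y^2e^\eta<\nu$. Define
\[
\tilde b_j=\frac1{\ell\nu_n}\sum_vk_v(k_v-1)\bigl(1-(1-\tilde t_j)^{k_v-2}\bigr).
\]
We claim that for small $\eta$ and large $n$, the covering probabilities for $(\tilde b_j)$ satisfy
\begin{equation}\label{eq:ctilde}
\tilde c_L\le Cy^{-L}\quad\text{for all $L$, with $C=C(y)$.}
\end{equation}
This is trivial for $y=1$, so let $y>1$. The summand in $\tilde b_j$ is nondecreasing in $k_v$. Hence (A2) and the concavity of $\beta$ give $\tilde b_j=O(\beta(\tilde t_j))=O(e^{\eta j}b_j)$. Also $\sum_ib_{\lfloor i/2\rfloor}z^i\le W(z)/u_\infty<\infty$. Let $n\to\infty$ and then $\eta\to0$. Each $\tilde b_j$ tends to $b_j$, so by dominated convergence the series \eqref{eq:W} for $(\tilde b_j)$ tends to $W(y)<1$. Lemma~\ref{lem:cover}(a) now gives~\eqref{eq:ctilde}.

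Condition on a path $v_0,\dots,v_L$ with $L=O(\log n)$, and apply Lemma~\ref{lem:clock} to its side stubs. Let $M_i$ be the largest $j\ge0$ such that $U_e\le\tilde t_j$ for some side stub $e$ of $v_i$. Put $M_i=-1$ if there is no such $j$.

Suppose that the conclusion of Lemma~\ref{lem:shape}(d) holds, and that the path lies in $S$ and avoids the seed. Starting from $v_i$, move to the parent for as long as the tree edge to the parent belongs to the path. This walk cannot turn back. It stops at a node $v_{i'}$, which we call the \emph{top} of $v_i$. A top is discovered by a hit on a side stub, so
\begin{equation}\label{eq:top}
\text{if a top $v_{i'}$ lies in $S_j$, then $M_{i'}\ge j$.}
\end{equation}
By~\eqref{eq:parent}, $v_{i'}\in S_{|i-i'|}$. Therefore every site $i$ is covered by the site $i'$ of its top.

Now sum over all paths of length $L\ge1$, dropping the condition that the nodes be distinct. The total weight is $\ell\nu_n^{L-1}$. Under the normalized weights the $M_i$ are independent. The interior ones have tails $\tilde b_j$, while $M_0$ and $M_L$ have tails at most $\nu_n\tilde t_j$. At least $L-1-(M_0)_+-(M_L)_+$ consecutive sites must be covered by interior sites. Moreover $\Mean\,y^{(M_0)_+}=O(1)$ by~\eqref{eq:tj}. So \eqref{eq:ctilde} shows that, on the event of Lemma~\ref{lem:shape}(d), the expected number of such paths is $O(n(\nu_n/y)^L)$.

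For fixed $\delta>0$, the sum of these bounds over $L\le(1-\delta)\sigma_y\Lambda$ is $o(n^2)$. It remains to consider paths through the seed. By Lemma~\ref{lem:shape}(a), all but $o(n)$ nodes have depth at least $(1-\delta)\Lambda$. A path through the seed between two such nodes has length at least $2(1-\delta)\Lambda$. Letting $\delta\to0$ and $y\to z$ proves the lower bound in Theorem~\ref{thm:main}(b).

\medskip
\subsubsection{Joining two sets of stubs inside the sample}
\begin{lemma}\label{lem:join}
Let $1<\lambda<\nu/z$ and $\varepsilon>0$. There is a constant $t>0$, with $I=\lfloor\iota(t)\rfloor\le\varepsilon\ell$, for which the following holds. Let $\mathcal X$ be a family of at most $n$ subsets of the queue at step $I$. Suppose that $\mathcal X$ is determined by the first $I$ steps and that its members have size at least $\log^3n$. Then whp $D_I\subset S$, and for all $X,Y\in\mathcal X$ some path in $G[S]$ of length at most
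\[
\frac{\bigl(\log (n/(|X||Y|))\bigr)_+}{\log\lambda}+o(\Lambda)
\]
joins the owner of a stub of $X$ to the owner of a stub of $Y$.
\end{lemma}
\pf
\emph{Choice of $t$.} Fix $y$ with $z<y<\nu/\lambda$, so that $W(y)>1$. Let $t'_j$ and $b'_j$ be the sequences that belong to a fraction $f'<f$, and put $b''_j=(b'_j-b'_K)_+/(1-b'_K)$. Some finite partial sum of $W(y)$ exceeds $1$. So for $f'$ close to $f$ and all large $K$, Lemma~\ref{lem:cover}(b) applies to $(b''_j)$ and $y$, and moreover $\nu(1-b'_K)/y>\lambda$. Fix such a $K\ge2$ with $t'_K\le\varepsilon$, and let $t=t'_K$ and $\theta=1-t$.

By Lemma~\ref{lem:fluid}, the $K$-fold iterate of $N$ maps $I$ to $\iota(t'_0)+o(n)<I_0$. Hence whp every node within $K$ hops of $D_I$ is in $S$. We build the path from such nodes.

\emph{A branching process.} Condition on a history up to step $I$ with the counts given by Lemma~\ref{lem:fluid}. The neighborhood of an unmatched stub is approximated by the following random tree. With probability $1-h(\theta)/\theta$, a stub is matched into the queue and its branch ends. With probability $h_i\theta^{i-1}$, it leads to a new node with $i$ further stubs.

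Let $x_s$ be the probability that a stub does not lead to the queue within $s$ edges. Then $x_0=1$ and $\theta x_{s+1}=h(\theta x_s)$. So $\theta x_s=1-t'_{K-s}$ for $s\le K$. For a node on a descending path, let $M$ be the largest $j\ge0$ such that some side stub leads to the queue within $K-j$ edges, or $-1$ if there is none. All nodes within $M$ hops of this node are within $K$ hops of $D_I$. For $0\le j\le K$, the expected number of ways to continue a path through a node with $M<j$ is
\[
\sum_i h_i\theta^{i-1}\,i\,x_{K-j}^{i-1}=h'(1-t'_j)=\nu(1-b'_j).
\]
Thus each node contributes the factor $\nu(1-b'_K)$ to the expected number of paths. After normalization, the values $M$ along a path are independent with tails $b''_j$.

Let $L'=L+K+1$. Call a descending path of new nodes $v_1,\dots,v_{L'}$ \emph{good} if the sites $1,\dots,L$ are covered by sites among $1,\dots,L$, and $M_i=K-1$ for $L<i\le L+K$. All nodes of a good path are within $K$ hops of $D_I$. Goodness is decided by the first $L'$ levels of edges, so the further stubs of $v_{L'}$ stay unexplored. We call these stubs, over all good paths, the \emph{offspring} of the initial stub.

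The mean number of offspring is $c\,(\nu(1-b'_K))^L\rho_L$. Here $\rho_L$ refers to $(b''_j)$, and $c>0$ does not depend on $L$. By Lemma~\ref{lem:cover}(b), we can fix $L$ so that this mean exceeds $2\lambda^{L'}$. By monotone convergence it still does if nodes of degree above a large constant $\Delta$ are treated as dead ends. Finding the offspring of a stub then reveals $O(1)$ edges.

\emph{Growth in the graph.} We may assume that $X$ and $Y$ are disjoint. Put $Y_0=Y$. While $|X||Y_i|<n\log^2n$, explore the unmatched stubs of $Y_i$ one at a time, and let $Y_{i+1}$ consist of their offspring that remain unmatched. Abandon an exploration if it hits $Y$, or hits a node outside $D_I$ of degree at most $\Delta$ that has been met before. Each abandoned exploration spoils at most one other stub of $Y_i\cup Y_{i+1}$.

As long as the sets $Y_i$ grow geometrically, we reveal $O(n/\log n)$ edges in total. So each exploration, given the earlier ones, agrees with the tree and is not abandoned, except with probability $o(1)$. By Azuma's inequality, $|Y_{i+1}|\ge\lambda^{L'}|Y_i|$ except with probability $\exp(-\Omega(\log^3n))$. With the same error, at least half of $X$ is still unmatched when we stop.

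At that point $|X||Y_i|\ge n\log^2n$. The rest of the matching therefore joins $X$ to $Y_i$, except with probability $\exp(-\Omega(\log^2n))$. The resulting path has length $iL'+1$, which satisfies the stated bound. A union bound over $X$ and $Y$ finishes the proof.
\done

\subsubsection{Upper bounds on typical distances and the diameter}
Let $T=\lceil\sqrt{\log n}\rceil$. A node of depth $r$ is \emph{fertile} if its descendants own at least $\log^3n$ stubs of $Q_{r+T}$. Fix $a,\delta>0$ with $\bar a:=a+\delta\le1/2$, and put $d=\lfloor(1-\delta)\Lambda\rfloor$ and $J=\lceil a\Lambda\rceil$. The \emph{window} of a node of depth $r>J$ consists of its ancestors at depths $\min(r,d)-J,\dots,\min(r,d)-1$. A node of $S$ is \emph{exceptional} if its depth exceeds $J$ and its window has no fertile node.

\begin{lemma}\label{lem:fertile}
Whp there are $o(n)$ exceptional nodes. If $a>\alpha$, then whp there are none.
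\end{lemma}
\pf
Fix $\kappa\in(\nu_*,1)$. Choose a supercritical minorant, with extinction probability $\xi^-$, such that
\[
\sum_{1\le j<\Delta}jh_j(\xi^-)^{j-1}+\sum_{j\ge\Delta}jh_j<\kappa .
\]
Condition on a path $\Gamma$ from the seed of length $r$, where $J<r\le(1+o(1))\Lambda$. Consider the nodes in its window positions that have degree at most $\Delta$. Attach to each of their side stubs an independent Galton--Watson tree with offspring law $h^-$, cut at generation $T$. Call a tree \emph{large} if generation $T$ has at least $\log^3n$ members. By the Kesten--Stigum theorem, this has probability $1-\xi^-+o(1)$.

We embed these trees in the first $n^{1-\delta/2}$ steps of BFS. A side stub is identified with the root of its tree when it is enqueued. Suppose that a dequeued stub is identified with an individual that has $j\ge1$ children. Then we let it discover a node of degree $j+1$ outside $\Gamma$, and identify the new stubs with these children. This coupling exists because such a discovery has conditional probability at least $h^-_j$.

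Only $n^{o(1)}$ stubs are ever identified. So there is a constant $C=C(\delta)$ such that, with probability at least $1-n^{-2}$, at most $C$ of them are hit during these steps. On the event of Lemma~\ref{lem:shape}(a), epoch $d+T$ occurs within these steps. If also $\Gamma$ is a path of the BFS tree, then a large tree with no hit stub makes its window node fertile. So if the end of $\Gamma$ is exceptional, all but at most $C$ window nodes have degree above $\Delta$ or have no large tree.

Now sum over $r$, over $\Gamma$, and over the $O(J^C)$ choices of exempt positions. Each other window position contributes a factor of at most $\kappa$ in place of $\nu_n$. On the events of Lemma~\ref{lem:shape}, the expected number of exceptional nodes is therefore at most
\[
n^{1+o(1)}(\kappa/\nu)^{a\Lambda}+o(1).
\]
This is $o(n)$. If $a>\alpha$, it is $o(1)$ for $\kappa$ close enough to $\nu_*$.
\done

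Apply Lemma~\ref{lem:growth} with $\eta$ so small that $(\nu-\eta)^\Lambda\ge n^{1-\delta/4}$, and let $\varepsilon$ be the constant it provides. Fix $\lambda\in(\sqrt\nu,\nu/z)$, put $\sigma'=\log\nu/\log\lambda\in(\sigma,2)$, and take $I$ from Lemma~\ref{lem:join}. By Lemma~\ref{lem:shape}(a), step $I$ comes after epoch $(1-o(1))\Lambda$.

Iterate Lemma~\ref{lem:growth} and take a union bound over the nodes. Whp, for every fertile node of depth $(1-s)\Lambda\le d$, its descendants own at least $n^{s-\delta/2}\ge n^{\delta/2}$ stubs of the queue at step $I$. Their owners have depth at most $R$, so they are within $(s+o(1))\Lambda$ tree edges of the fertile node. We apply Lemma~\ref{lem:join} to these sets of stubs.

Let $v,v'\in S$ be nodes of depth above $J$ that are not exceptional. Let their windows contain fertile nodes at depths $(1-s)\Lambda$ and $(1-s')\Lambda$. The first of these is at most $(\min(s,\bar a)+o(1))\Lambda$ edges above $v$, and likewise for $v'$. If $s+s'\le1$, Lemma~\ref{lem:join} gives
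\begin{align}
\dist_S(v,v')/\Lambda&\le\min(s,\bar a)+s+\min(s',\bar a)+s'+\sigma'(1-s-s'+\delta)+o(1)\nonumber\\
&\le\sigma'+2\bar a(2-\sigma')+2\delta+o(1),\label{eq:upper}
\end{align}
because $\min(s,\bar a)-(\sigma'-1)s\le(2-\sigma')\bar a$.

If $s+s'>1$, or if one of the two nodes has depth at most $J$, the route through the seed has length at most $(1+2\bar a+o(1))\Lambda$. This also satisfies~\eqref{eq:upper}, since $(\sigma'-1)(1-2\bar a)\ge0$. So \eqref{eq:upper} holds for all pairs of nodes of $S$ that are not exceptional.

Letting $a,\delta\to0$ and $\sigma'\to\sigma$ gives the upper bound in Theorem~\ref{thm:main}(b). The claim about the average follows because $\diam G[S]\le2R=(2+o(1))\Lambda$. This inequality is also the upper bound in (c) when $\alpha\ge1/2$. When $\alpha<1/2$, that bound follows from \eqref{eq:upper} and Lemma~\ref{lem:fertile}, by letting $a\downarrow\alpha$, $\delta\to0$ and $\sigma'\to\sigma$.

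\medskip
\subsubsection{Lower bound on the diameter}
If $\alpha=0$, the bound follows from (b). So let $\nu_*>0$. Fix $0<a<\min(\alpha,1/2)$ and $0<\zeta<1-2a$, fix $y$ as in Section~\ref{sec:lower}, and then take $\delta>0$ small. We use the notation of that section with $\eta\le\delta$. The constants in $O(\delta)$ depend only on $(p_k)$. Put
\[
d=\lfloor(1-a)\Lambda\rfloor,\qquad L_1=\lceil(a+\delta)\Lambda\rceil,\qquad L_2=\lceil(a+3\delta)\Lambda\rceil .
\]
We call the stubs of $Q_d$ counted in Lemma~\ref{lem:shape}(c) \emph{anchors}. Explore the graph outward from an anchor. The anchor carries a \emph{hair} of length $L$ if the first $L$ generations form a tree of nodes that are undiscovered at epoch $d$, and each generation has between $1$ and $\Delta$ forward stubs. We will find two hairs that are dead ends of $G[S]$ and whose anchors are far apart.

\emph{The probability of a hair.}
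Let $h_{(n)}(x)=\sum_vk_vx^{k_v-1}/\ell$. The total weight of the possible hairs of length $L$ at a stub is at most the probability that generation $L$ of a Galton--Watson process with law $h_{(n)}$ has size in $[1,\Delta]$. For $L=L_1$ or $L_2$, this is at most
\begin{equation}\label{eq:hairup}
2^\Delta\,(h_{(n)}^{\circ L})'(1/2)=2^\Delta\prod_{i<L}h_{(n)}'\bigl(h_{(n)}^{\circ i}(1/2)\bigr)\le\nu_*^L\,n^{o(1)} .
\end{equation}
Indeed, $h_{(n)}$ and $h_{(n)}'$ converge uniformly to $h$ and $h'$. So the iterates stay in any given neighborhood of the attracting point $\xi$ after a bounded number of steps.

For a lower bound, take a Galton--Watson tree with law $h$. Count the lines of descent of length $L$ on which every parent has at most $A$ children, and every child off the line has total progeny at most $A$. Their expected number is $\kappa_A^L$, where $\kappa_A\uparrow h'(\xi)=\nu_*$ as $A\to\infty$. A tree with such a line has generation sizes in $[1,\Delta]$ up to generation $L$, where $\Delta=A^3+1$. In particular it has at most $\Delta$ such lines. So this event has probability at least $\kappa_A^L/\Delta$. We fix $A$ so large that $\kappa_A^{L_2}\ge\nu_*^{L_2}n^{-\delta/4}$.

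\emph{Many hairs are dead ends.}
Condition on the history up to epoch $d$. By Lemma~\ref{lem:shape}, we may assume that there are $n^{1-a+o(1)}$ anchors, and that at most $n^{1-a+o(1)}$ stubs are matched or queued. Test the anchors in turn for a hair of length $L_2$. Stop a test as soon as it violates the size condition or meets a node seen before.

A test reveals $O(\log n)$ edges and spoils at most one other anchor, and all tests together reveal $o(n)$ edges. So each test succeeds with conditional probability at least $\nu_*^{L_2}n^{-\delta/4-o(1)}$. By Chernoff's bound, whp we find at least
\[
H:=n^{1-a-\delta/2}\,\nu_*^{L_2}=n^{1-a/\alpha+O(\delta)}
\]
disjoint hairs. Note that $H$ is at least a positive power of $n$ for small $\delta$.

A hair \emph{leaks} if a path of length at most $(a-\delta)\Lambda$, with interior outside the hair, joins a forward stub of its last generation to a stub of $Q_d$. By~\eqref{eq:hairup} and a sum over paths, the expected number of leaking hairs is at most
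\[
|Q_d|\,\nu_*^{L_2}\cdot\nu^{(a-\delta)\Lambda}\,\frac{|Q_d|}{\ell}\,n^{o(1)}\le Hn^{-\delta/2+o(1)} .
\]
So whp at least $H/2$ of our hairs do not leak.

In such a hair, take a shortest path from the seed to generation $L_1$. If it first enters the hair through the anchor, its length is at least $d+L_1$. Otherwise its length is at least $d+(a-\delta)\Lambda+L_2-L_1$. Both numbers equal $(1+\delta)\Lambda+O(1)$, which exceeds $R$. Thus generation $L_1$ has no node in $S$, while generation $R-d-1$ lies in $S$. In $G[S]$, the first $L_1$ generations can be left only through the anchor. If $x$ and $x'$ own the anchors of two such hairs, then
\begin{equation}\label{eq:diamlow}
\diam G[S]\ge\dist_S(x,x')+2(R-d-1)=\dist_S(x,x')+(2a+o(1))\Lambda .
\end{equation}

\emph{Few pairs of dead ends are close.}
Let $L^*=(2a+\sigma_y(1-2a)-\zeta)\Lambda$, so that $2a\Lambda\le L^*<2d$. We count the pairs of these hairs with $1\le\dist_S(x,x')\le L^*$, on the events of Lemma~\ref{lem:shape}. A shortest path $x=v_0,\dots,v_L=x'$ in $G[S]$ avoids the seed, because $L<2d$. It also avoids the first $L_1$ generations of both hairs.

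Let $\Gamma$ consist of the path and these two shortened hairs. Define the $M_i$ as in Section~\ref{sec:lower}, using the side stubs other than the two anchors. Statement~\eqref{eq:top} still holds, since an anchor is not the stub through which its owner was discovered. There are at most $\log^2n$ choices of anchors for each path. By~\eqref{eq:hairup}, the hairs multiply its weight by at most $\nu_*^{2L_1}n^{o(1)}$.

Put $s=\lfloor(a-\delta)\Lambda\rfloor$. Since $d<R-s$, both $x$ and $x'$ lie in $S_s$. Let $v_r$ and $v_{L-r'}$ be their tops, so that $r\le L-r'$. By \eqref{eq:parent} and~\eqref{eq:top},
\[
j:=M_r\ge s+r,\qquad j':=M_{L-r'}\ge s+r' .
\]
By the definition of an anchor, these tops have degree at most $\log n$. A position has such a degree and a value $M\ge j$ with probability at most $\tilde t_j\log n$.

If the two tops coincide, then $j\ge s+L/2$. If they differ, the sites strictly between $r+j$ and $L-r'-j'$ are covered by other interior sites. By~\eqref{eq:ctilde} this has probability $O(y^{-L+r+j+r'+j'})$, and this bound is also valid when there are no such sites. We have $r+j\le2j-s$ and $r'+j'\le2j'-s$. Summing over $r,r',j,j'$, the probability that the $M_i$ meet these conditions is at most
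\[
n^{o(1)}\Bigl[\tilde t_{s+\lceil L/2\rceil}+y^{-L}\Bigl(\sum_{j\ge s}\tilde t_j\,y^{2j-s}\Bigr)^2\Bigr]
\le n^{O(\delta)}\Bigl[\nu^{-a\Lambda-L/2}+y^{-L}(y/\nu)^{2a\Lambda}\Bigr].
\]
Here we used \eqref{eq:tj} and $y^2e^\eta<\nu$.

Multiply by the total weight $n^{1+o(1)}\nu^L\nu_*^{2L_1}$, and sum over $L\le L^*$. Since $\sqrt\nu<\nu/y$ and $(\nu/y)^{\sigma_y\Lambda}=n$, the expected number of close pairs is at most
\[
n^{1+O(\delta)}\,\nu_*^{2L_1}\,(\nu/y)^{L^*-2a\Lambda}=H^2\,n^{-\zeta/\sigma_y+O(\delta)} .
\]
This is $o(H^2)$ for small $\delta$. Among $\lceil H/2\rceil$ hairs, only $O(H\log n)$ pairs have $x=x'$. So whp some pair has $\dist_S(x,x')>L^*$, and \eqref{eq:diamlow} gives
\[
\diam G[S]/\Lambda\ \ge\ \sigma_y+2a(2-\sigma_y)-\zeta-o(1).
\]
Letting $\zeta\to0$, $y\to z$ and $a\uparrow\min(\alpha,1/2)$ completes the proof of Theorem~\ref{thm:main}.\done

\subsubsection{How $\sigma$ depends on $f$ and on the degree tail}
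Let $\gamma=\sup\{\epsilon\in[0,1]:\av{k^{2+\epsilon}}<\infty\}$.

\begin{corollary}\label{cor:sigma}
If $\gamma=0$, then $\sigma(f)=1$ for all $f\in(0,f_{\max})$. If $\gamma>0$, then $\sigma(f)>1$ for all such $f$. The function $\sigma$ is nonincreasing, with
\[
\lim_{f\to0}\sigma(f)=\frac2{2-\gamma},\qquad\lim_{f\to f_{\max}}\sigma(f)=1 .
\]
\end{corollary}
\pf
Let $0<\epsilon\le1$. Since $1-(1-t)^k\le(kt)^\epsilon$, a finite moment $\av{k^{2+\epsilon}}$ gives $\beta(t)=O(t^\epsilon)$. Conversely, $\beta(t)\ge c\sum_{k\ge1/t}k^2p_k$ for $t\le1/4$ and some $c>0$. So $\beta(t)=O(t^\epsilon)$ makes all moments of order below $2+\epsilon$ finite. Together with~\eqref{eq:tj}, this shows that $B(y)=\sum_{i\ge1}b_{\lfloor i/2\rfloor}y^i$ has radius of convergence $\nu^{\gamma/2}$.

We have $u_\infty B\le W\le B$, and $z=1$ when $u_\infty=0$. Hence $z\le\nu^{\gamma/2}$, which settles the case $\gamma=0$.

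Let $\gamma>0$. Then $W(1)<1$ and $W$ is continuous near $1$, so $z>1$. By Lemma~\ref{lem:cover}, $1/z=\limsup_L\rho_L^{1/L}$. The $b_j$ increase with $f$, and therefore so does $\rho_L$. This gives the monotonicity.

As $f\to0$, every $b_j$ decreases to $0$. So $W(y)\le B(y)\to0$ for each $y<\nu^{\gamma/2}$, and $z\to\nu^{\gamma/2}$. As $f\to f_{\max}$, every $b_j$ tends to $1-\nu_*/\nu>0$, and the limits of the coefficients of $W$ sum to $1$. By Fatou's lemma, $W(y)>1$ eventually for each $y>1$. So $z\to1$.
\done

For a power law $p_k\asymp k^{-\tau}$ with $3<\tau<4$, we have $\gamma=\tau-3$, and the limit as $f\to0$ is $2/(5-\tau)$.

For $3$-regular graphs, $\nu=2$, $\alpha=0$ and $b_j=1-(1-f)^{2^{-j}/3}$. Solving $W(z)=1$ numerically gives $\sigma(0.5)\approx1.35$ and $\sigma(0.1)\approx1.80$. The whole graph has diameter $(1+o(1))\Lambda$ in this case~\cite{BF}, so the diameter is stretched by the same factors.

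\section{Correcting for the distance bias}\label{sec:correct}

Suppose that we know $f$ and the true degrees of the sampled nodes. Let $\widehat q_k$ be their empirical distribution. The estimator of~\cite{KMT} can be written as
\[
\widehat p_k=\frac{f\,\widehat q_k}{1-(1-\widehat t_0)^k},
\]
where $\widehat t_0$ is the unique value for which $\sum_k\widehat p_k=1$. Let $\widehat\sigma$ be given by~\eqref{eq:sigma} with $(\widehat p_k)$ in place of $(p_k)$. Set $\widehat\sigma=1$ if that is undefined.

\begin{corollary}\label{cor:est}
In the setting of Theorem~\ref{thm:main}, $\widehat\sigma\to\sigma$ in probability. Hence the average path length of $G[S]$, divided by $\widehat\sigma$, is whp $(1+o(1))\Lambda$, the typical distance in $G$.
\end{corollary}
\pf
By Theorem~\ref{thm:main}(a), the decreasing function $t\mapsto\sum_kf\widehat q_k/(1-(1-t)^k)$ converges pointwise. Its limit is strictly decreasing and equals $1$ at $t_0$. So $\widehat t_0\to t_0$ and $\widehat p_k\to p_k$.

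Whp $\widehat p_k=O(n_k/n)$ uniformly in $k$, so the tails of $(\widehat p_k)$ satisfy (A2) with another constant. It follows that $\widehat\sigma$ is defined whp, and that $\widehat\nu\to\nu$, $\widehat t_j\to t_j$ and $\widehat b_j\to b_j$ for each $j$. The ratios $\widehat t_j/\widehat t_{j+1}$ increase with $j$, and $t_j/t_{j+1}\uparrow\nu$. So for each $\eta>0$, whp $\widehat t_j\le e^{\eta(j+1)}t_j$ for all $j$, and then $\widehat b_j=O(e^{\eta j}b_j)$.

As in the proof of~\eqref{eq:ctilde}, dominated convergence gives $\widehat W(y)<1$ whp for $1<y<z$. For $y>z$, a finite partial sum gives $\widehat W(y)>1$ whp. Thus $\widehat z\to z$.
\done

\section{Practical recommendations}\label{sec:rec}

The high average degree of a BFS sample should not be taken as a sign that its paths are too short. In the model studied here, their typical length is asymptotically at least the true one, and can be almost twice as large. If only the typical distance is needed, the depth $R$ of the crawl estimates it to first order without knowledge of $f$, by Lemma~\ref{lem:shape}(b). An average path length that was measured on $G[S]$ can be rescaled by $\widehat\sigma$. The diameter calls for more care when nodes of degree $1$ or $2$ are common, because Theorem~\ref{thm:main}(c) then has a second term.

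\section{Conclusion}\label{sec:concl}

Under (A1) and (A2), we extended the degree formula of~\cite{KMT} to the typical distance and the diameter of a BFS sample that covers a fixed fraction of the nodes. Both are governed by the probability that random intervals, with radii given by the layers of the sample, cover a long segment.

Several questions remain open: the lower-order terms, samples with $f\to0$ as $n\to\infty$, and degrees of infinite variance. Our proofs also rely on the first-in first-out order, and we have not determined the stretch caused by other traversals.

\end{document}
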